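\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}
\numberwithin{equation}{section}

\title[A short proof of second-order optimality conditions]{A short proof of second-order optimality conditions for constrained multiobjective problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the second-order multiplier rule of Huy, Kien, Lee and Tuyen for weak Pareto efficient solutions in Banach spaces. The multipliers come from one separation of a convex cone from the open set used in the classical first-order proof. The rule is false as printed, for two independent reasons which we exhibit by examples. We prove it under the two conditions that its original proof uses tacitly, and without the compactness assumption on the dual ball.
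\end{abstract}

\maketitle

\section{Introduction}

Fix real Banach spaces $X$, $Y$, $Z$, an open set $D\subset X$, and a closed convex set $Q\subset Z$ with $\inte Q\neq\emptyset$. For mappings $F=(f_1,\ldots,f_m)\colon D\to\R^m$, $H\colon D\to Y$ and $G\colon D\to Z$, we study the problem
\[
(P)\qquad \text{Min}_{\R^m_+}F(x)\quad\text{subject to}\quad H(x)=0,\quad G(x)\in Q.
\]
Our aim is an elementary proof of the second-order necessary conditions for $(P)$ given by Huy, Kien, Lee and Tuyen \cite[Theorem 3.3]{HKLT}. There $H$ and $G$ are only strictly differentiable at the solution $\hat x$, and each $f_j$ belongs to $C^{1,1}(D)$, that is, it has a locally Lipschitz G\^ateaux derivative.

The proof in \cite{HKLT} follows the Dubovitskii--Milyutin scheme in the second-order form developed by Ben-Tal and Zowe \cite{BZ} and by P\'ales and Zeidan \cite{PZ}. It uses three kinds of second-order variations, a second-order mean value theorem, Fan's theorem on convex inequalities, and four lemmas taken from \cite{PZ}. Nonregular directions are treated separately, and $G$ is handled by a slack variable. For twice differentiable data, another route passes through metric regularity, a chain rule for second-order tangent sets and convex duality; see Cominetti \cite{Com} and the book \cite{BS}. The term that accounts for the curvature of $Q$ goes back to Kawasaki \cite{Kaw}. For later work on $C^{1,1}$ problems in finite dimensions, see \cite{HJT,Tuyen}.

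The statement in \cite{HKLT} has to be corrected before it can be proved. It assumes that $H'(\hat x)$ has closed range, and it concerns a critical direction $d$ and arbitrary convex subsets $K\subset H''(\hat x;d)$ and $M\subset G''(\hat x;d)$ of the weak second-order derivatives defined below. \emph{In this generality it is false.} Its proof uses two conditions without stating them:
\begin{enumerate}
\item[(A)] $K\times M\subset (H,G)''(\hat x;d)$;
\item[(B)] either $H'(\hat x)$ is surjective, or some nonzero $y_0^*\in Y^*$ vanishes on $H'(\hat x)X$ and is nonnegative on $K$.
\end{enumerate}
Neither can be omitted, even for finite-dimensional $C^{1,1}$ data. Moreover, (B) is the weakest condition on $H'(\hat x)$ and $K$ under which the rule holds. We prove the entire conclusion under (A) and (B). We also allow convex sets that are not products, and we do not need the assumption of \cite{HKLT} that the unit ball of $X^*$ is weak$^*$ sequentially compact.

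The classical proof of the first-order rule shows that an open convex set $U$ in the image space does not contain the origin; compare \cite{ATF}. We observe that the same argument keeps $U$ disjoint from a whole cone of \emph{residuals}, and that the second-order data are residuals by their defining expansions. One separation then gives all the conditions, for regular and nonregular directions alike. No calculus of second-order variations and no computation of adjoint sets or dual problems is needed. The idea of comparing the constraint values along a sequence with the constraint set comes from the compound tangent sets of Penot \cite{Penot}, which Gfrerer \cite{Gfr} developed for vector problems. Our residuals are a variant in which neither a direction nor a scale is prescribed. The proof of the rule rests only on the open mapping and Hahn--Banach theorems.

Section \ref{S2} contains the definitions and two standard estimates, with proofs. In Section \ref{S3} we prove the multiplier rule and then show why the corrections are needed.

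\section{Second-order derivatives and equality constraints}\label{S2}

\subsection{Second-order derivatives}
Fix $\hat x\in D$ and $d\in X$. A mapping $T$ from $D$ into a Banach space is \emph{strictly differentiable} at $\hat x$ if there is a bounded linear operator $T'(\hat x)$ such that, for each $\varepsilon>0$,
\begin{equation}\label{strict}
\|T(u)-T(v)-T'(\hat x)(u-v)\|\leq\varepsilon\|u-v\|
\end{equation}
for all $u,v$ close enough to $\hat x$. Such a mapping is Lipschitz near $\hat x$. By the ordinary mean value theorem, functions in $C^{1,1}(D)$ are strictly differentiable. For small $t>0$ put
\[
\Delta_tT:=\frac{2}{t^2}\big[T(\hat x+td)-T(\hat x)-tT'(\hat x)d\big].
\]
The \emph{second-order weak directional derivative} $T''(\hat x;d)$ is the set of all norm limits of sequences $\Delta_{t_n}T$ with $t_n\to0^+$.

For a locally Lipschitz function $g$, Clarke's directional derivative and subdifferential are
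\begin{align*}
g^\circ(\hat x;h)&:=\limsup_{x\to\hat x,\ t\to0^+}\frac{g(x+th)-g(x)}{t},\\
\partial g(\hat x)&:=\{L\in X^*\mid \langle L,h\rangle\leq g^\circ(\hat x;h)\text{ for all }h\in X\}.
\end{align*}
The Hahn--Banach theorem gives $g^\circ(\hat x;h)=\max_{L\in\partial g(\hat x)}\langle L,h\rangle$; see \cite[Proposition 2.1.2]{Clarke}. For $f\in C^{1,1}(D)$, the \emph{second-order subdifferential} of \cite{HKLT} is $\partial^2f(\hat x)(d):=\partial g(\hat x)$, where $g:=\langle f'(\cdot),d\rangle$.

\begin{lemma}\label{taylor}
If $f\in C^{1,1}(D)$, then
\[
\limsup_{t\to0^+}\Delta_tf\leq\max_{L\in\partial^2f(\hat x)(d)}\langle L,d\rangle.
\]
\end{lemma}

\begin{proof}
The right-hand side is $g^\circ(\hat x;d)$. For any larger number $a$ we have $g(\hat x+sd)-g(\hat x)\leq as$ for small $s>0$. Integration over $[0,t]$ gives $\Delta_tf\leq a$ for small $t>0$.
\end{proof}

Let $q\in Q$ and $h\in Z$. As in \cite{HKLT}, we denote by $Q^\circ(q,h)$ the set of $v\in Z$ for which there is $\varepsilon>0$ such that
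\[
q+th+t^2(v+w)\in Q\quad\text{whenever } 0<t<\varepsilon \text{ and } \|w\|<\varepsilon.
\]
This set is convex because $Q$ is. The normal cone $N(Q;q)$ consists of the functionals in $Z^*$ that are nonpositive on $Q-q$. We write $\delta^*(\xi;C):=\sup_{c\in C}\langle\xi,c\rangle$. A sum of such terms is read as $-\infty$ if one of the sets is empty.

\subsection{Equality constraints}
The next estimate and its proof are due to Lyusternik \cite{Lyu} and Graves \cite{Graves}.

\begin{lemma}\label{LG}
Let $H$ be strictly differentiable at $\hat x$, with $H(\hat x)=0$ and $H'(\hat x)X=Y$. There is $\kappa>0$ such that, for every $x$ near $\hat x$, some $x'\in D$ satisfies $H(x')=0$ and $\|x'-x\|\leq2\kappa\|H(x)\|$.
\end{lemma}

\begin{proof}
By the open mapping theorem there is $\kappa>0$ such that each $y\in Y$ has a preimage under $H'(\hat x)$ of norm at most $\kappa\|y\|$. Take a closed ball $B\subset D$, of center $\hat x$ and radius $\rho>0$, on which $H$ satisfies \eqref{strict} with $\varepsilon=1/(2\kappa)$. For $x$ near $\hat x$ we have $\|x-\hat x\|+2\kappa\|H(x)\|\leq\rho$. Starting from $x_0=x$, put $x_{i+1}=x_i+h_i$, where
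\[
H'(\hat x)h_i=-H(x_i),\qquad \|h_i\|\leq\kappa\|H(x_i)\|.
\]
As long as the points stay in $B$, \eqref{strict} gives $\|H(x_{i+1})\|\leq\frac12\|H(x_i)\|$. By induction the steps have total length at most $2\kappa\|H(x)\|$, and the points never leave $B$. Their limit is the required $x'$.
\end{proof}

\section{Optimality conditions}\label{S3}

A feasible point $\hat x$ is a \emph{weak Pareto efficient solution} of $(P)$ if no feasible $x$ satisfies $f_j(x)<f_j(\hat x)$ for all $j$. Let $\hat x$ be such a point, and let $F$, $H$, $G$ be strictly differentiable at $\hat x$. In the space $W:=\R^m\times Y\times Z$ put
\begin{gather*}
\Phi(x):=\big(F(x)-F(\hat x),\,H(x),\,G(x)\big),\\
S:=(-\R^m_+)\times\{0\}\times Q,\qquad S_0:=(-\inte\R^m_+)\times\{0\}\times\inte Q.
\end{gather*}
Then $\Phi(\hat x)\in S$, and efficiency implies that $\Phi$ takes no value in $S_0$. By convexity, $\overline{S_0}=S$ and
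\begin{equation}\label{segment}
(1-\tau)S+\tau S_0\subset S_0\qquad(0<\tau\leq1).
\end{equation}

\begin{definition}
A vector $r\in W$ is a \emph{residual} if there are $x_n\to\hat x$, $\tau_n\to0^+$ and $s_n\in S$ such that
\begin{equation}\label{res}
\Phi(x_n)=s_n+\tau_nr+o(\tau_n).
\end{equation}
\end{definition}

Taking $x_n=\hat x$ shows that $0$ is a residual. Rescaling $\tau_n$ shows that positive multiples of residuals are residuals.

\begin{lemma}\label{key}
If $H'(\hat x)$ is surjective, then the convex set
\[
U:=\Phi'(\hat x)X+S_0-\Phi(\hat x)
\]
is open and contains no residual.
\end{lemma}

\begin{proof}
The operator $(w,a,q)\mapsto\Phi'(\hat x)w+(a,0,q)$ maps $X\times\R^m\times Z$ onto $W$, so it is open. It sends $X\times(-\inte\R^m_+)\times\inte Q$ onto $U+\Phi(\hat x)$. Hence $U$ is open.

Suppose that \eqref{res} holds with $r=s-\Phi(\hat x)-\Phi'(\hat x)w$, where $s\in S_0$ and $w\in X$. Since $s_n\to\Phi(\hat x)$, strict differentiability gives
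\begin{align*}
\Phi(x_n+\tau_nw)&=s_n+\tau_n\big(s-\Phi(\hat x)\big)+o(\tau_n)\\
&=(1-\tau_n)s_n+\tau_ns+o(\tau_n).
\end{align*}
In particular, $H(x_n+\tau_nw)=o(\tau_n)$. Lemma \ref{LG} provides points $x_n'=x_n+\tau_nw+o(\tau_n)$ with $H(x_n')=0$. As $\Phi$ is Lipschitz near $\hat x$,
\[
\Phi(x_n')=(1-\tau_n)s_n+\tau_n(s+e_n),\qquad e_n\to0.
\]
The $Y$-components of $\Phi(x_n')$, $s_n$ and $s$ vanish, hence so does that of $e_n$. Thus $s+e_n\in S_0$ for large $n$. By \eqref{segment}, $\Phi(x_n')\in S_0$, a contradiction.
\end{proof}

A direction $d\in X$ is \emph{critical} at $\hat x$ if
\[
F'(\hat x)d\in-\R^m_+,\qquad H'(\hat x)d=0,\qquad G'(\hat x)d\in\overline{\operatorname{cone}}\,(Q-G(\hat x)).
\]
The following theorem is the corrected form of \cite[Theorem 3.3]{HKLT}.

\begin{theorem}\label{main}
Let $\hat x$ be a weak Pareto efficient solution of $(P)$, let $f_1,\ldots,f_m\in C^{1,1}(D)$, and let $H$, $G$ be strictly differentiable at $\hat x$. Let $d$ be a critical direction, and let $C\subset(H,G)''(\hat x;d)$ be a convex set, possibly empty, whose projection $K$ on $Y$ satisfies {\rm(B)}. Then there is a nonzero triple $(\mu,y^*,z^*)\in\R^m_+\times Y^*\times Z^*$ with the following properties:
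\begin{enumerate}[\rm(i)]
\item $z^*\in N(Q;G(\hat x))$ and $\langle z^*,G'(\hat x)d\rangle=0$;
\item $\sum_{j=1}^m\mu_jf_j'(\hat x)+H'(\hat x)^*y^*+G'(\hat x)^*z^*=0$;
\item with $V:=Q^\circ(G(\hat x),G'(\hat x)d)$,
\[
\sum_{j=1}^m\mu_j\sup_{L\in\partial^2f_j(\hat x)(d)}\langle L,d\rangle\geq\delta^*\big(-(y^*,z^*);C\big)+2\delta^*(z^*;V).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
If $H'(\hat x)$ is not surjective, take $(0,y_0^*,0)$ with $y_0^*$ from (B). Assume now that it is surjective. Let $c_j$ be the $j$th supremum in (iii), put $c:=(c_1,\ldots,c_m)$, and consider the convex set
\[
E:=\{(c,\,y,\,z-2v)\mid (y,z)\in C,\ v\in V\}.
\]
Every element of $E$ is a residual. Indeed, choose $t_n\to0^+$ with $\Delta_{t_n}(H,G)\to(y,z)$, and put $x_n:=\hat x+t_nd$ and $\tau_n:=t_n^2/2$. By criticality and Lemma \ref{taylor},
\begin{align*}
F(x_n)-F(\hat x)&\leq\tau_nc+o(\tau_n)\quad\text{componentwise},\\
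H(x_n)&=\tau_ny+o(\tau_n),\\
G(x_n)&=\big[G(\hat x)+t_nG'(\hat x)d+t_n^2v\big]+\tau_n(z-2v)+o(\tau_n).
\end{align*}
The bracket lies in $Q$ for large $n$, so \eqref{res} holds.

By Lemma \ref{key}, the convex cone $\{0\}\cup\bigcup_{\alpha>0}\alpha E$ is disjoint from the nonempty open convex set $U$. The origin lies in the closure of both. The separation theorem therefore gives a nonzero $\Lambda=(\mu,y^*,z^*)\in W^*$ with
\[
\Lambda\geq0\ \text{ on }E,\qquad \Lambda\leq0\ \text{ on }\overline U.
\]
The first inequality is (iii). Since $\overline U$ contains the subspace $\Phi'(\hat x)X$, the second gives (ii). Since $\overline U$ contains $S-\Phi(\hat x)$, it also gives $\mu\in\R^m_+$ and $z^*\in N(Q;G(\hat x))$. Criticality now yields $\langle z^*,G'(\hat x)d\rangle\leq0$, while (ii) applied to $d$ yields
\[
\langle z^*,G'(\hat x)d\rangle=-\langle\mu,F'(\hat x)d\rangle\geq0.
\]
This proves (i).
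\end{proof}

\begin{remark}\label{scope}
Assume, as in \cite{HKLT}, that $H'(\hat x)X$ is closed.
\begin{enumerate}[\rm(a)]
\item For $C=K\times M$ we have
\[
\delta^*\big(-(y^*,z^*);C\big)=\delta^*(-y^*;K)+\delta^*(-z^*;M),
\]
and (i)--(iii) are exactly the conclusions of \cite[Theorem 3.3]{HKLT}. They are asserted there for all convex $K\subset H''(\hat x;d)$ and $M\subset G''(\hat x;d)$. Condition (A) is needed in that proof when the constraints are merged into $(H(x),G(x)-z)=0$. Condition (B) is needed in Case 2 of the proof of \cite[Theorem 3.4]{HKLT}, where an annihilator of $H'(\hat x)X$ is tacitly taken to have constant sign on $K$.
\item Condition (A) is automatic if $\Delta_tH$ or $\Delta_tG$ converges as $t\to0^+$, for instance if $G(x)=x$ or if one of the two mappings is of class $C^2$.
\item Condition (B) is automatic if $K$ has at most one point: if the range is proper, take a nonzero annihilator of it and change the sign if necessary. So each point of $(H,G)''(\hat x;d)$ has multipliers under the original hypotheses alone. Also, $C=\emptyset$ gives (i) and (ii) for every critical direction. This is the whole assertion of \cite{HKLT} for nonregular directions, that is, when $H''(\hat x;d)$, $G''(\hat x;d)$ or $V$ is empty.
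\end{enumerate}
\end{remark}

The next two examples refute the printed statement. In both, $m=1$, $D=X$ and $\hat x=0$. The functions $s^2\sin(a\log|s|)$ and $s^2\cos(a\log|s|)$ are given the value $0$ at $s=0$. They are of class $C^{1,1}$, since they are continuously differentiable and their second derivatives are bounded on $\R\setminus\{0\}$.

\begin{example}[Condition (A) cannot be omitted]
Let $X=\R^2$, $Y=Z=\R$, $Q=(-\infty,0]$, and
\[
f_1(x)=-x_1,\qquad H(x)=x_2+x_1^2\sin\log|x_1|,\qquad G(x)=H(x)+x_1^2.
\]
The origin is the only feasible point, $H'(0)$ is surjective, and $d=(1,0)$ is critical. We have $H''(0;d)=[-2,2]$, $G''(0;d)=[0,4]$ and $V=(-\infty,0)$. A nonzero triple satisfying (i) and (ii) has $\mu=0$ and $z^*=-y^*>0$. For $K=\{2\}$ and $M=\{0\}$, condition (iii) with $C=K\times M$ reads $0\geq2z^*$, which is false.
\end{example}

\begin{example}[Condition (B) cannot be omitted]
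Let $X=Z=Q=\R$, $Y=\R^2$, $f_1(x)=-x$, $G(x)=x$, and
\[
H(x)=x^2\big(\sin\log|x|,\ \cos(\sqrt2\log|x|)\big).
\]
Since $\sqrt2$ is irrational, $\sin\theta$ and $\cos(\sqrt2\theta)$ have no common zero. Hence the origin is the only feasible point. We have $H'(0)=0$, and $d=1$ is critical. By Kronecker's theorem, every half-line of slope $\sqrt2$ is dense in $\R^2/2\pi\mathbb Z^2$, so $H''(0;1)=[-2,2]^2$. Take this square as $K$ and let $M=\{0\}$; then (A) holds. Conditions (i) and (ii) force $z^*=0$ and $\mu=0$. Then (iii) reads $0\geq2(|y_1^*|+|y_2^*|)$, so $y^*=0$ too. Since $G$ is the identity, this example also refutes \cite[Theorem 3.4]{HKLT}.
\end{example}

In fact (B) cannot be weakened. For an operator with closed range it can fail only if $d\neq0$, because $H''(\hat x;0)=\{0\}$. Moreover $H''(\hat x;d)$ is always separable, as it lies in the closure of a continuous curve. The following proposition therefore covers every way in which (B) can fail.

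\begin{proposition}
Let $A\colon X\to Y$ be a bounded linear operator with closed range, let $d\in\ker A\setminus\{0\}$, and let $K\subset Y$ be separable and convex. Suppose that {\rm(B)} fails with $A$ in place of $H'(\hat x)$. Then there is a problem $(P)$ with $Z=\R$ and $H'(\hat x)=A$ for which, with $C=K\times\{-1\}$, all other hypotheses of Theorem \ref{main} hold and its conclusion fails.
\end{proposition}

\begin{proof}
Since (B) fails, $AX\neq Y$ and $K\neq\emptyset$. The set $Y\setminus AX$ is dense, so it contains a sequence $(y_n)$ that has every point of $K$ as a cluster point. Let $\gamma\colon[0,\infty)\to Y\times\R$ run at unit speed along the polygonal line with vertices
\[
(y_1,1),\ (y_1,-1),\ (y_1,1),\ (y_2,1),\ (y_2,-1),\ (y_2,1),\ \ldots
\]
This line avoids the cone $AX\times(-\infty,0]$. Put $\psi(t):=\frac12t^2\gamma(-\log t)$ for $0<t<1$ and $\psi(t):=0$ for $t\leq0$. The function $\psi$ is continuous, and it is piecewise smooth on $(0,1)$ with $\|\psi'(t)\|\leq t(\|\gamma(0)\|+|\log t|+1)$. Hence it is strictly differentiable at $0$, with derivative $0$.

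Choose $\ell\in X^*$ with $\ell(d)=1$. Let $m=1$, $D=\{x\mid\ell(x)<1\}$, $Q=(-\infty,0]$, and
\[
f_1=-\ell,\qquad (H,G)(x)=(Ax,0)+\psi(\ell(x)).
\]
No point with $\ell(x)>0$ is feasible, so $\hat x=0$ is a solution. The direction $d$ is critical, and $\Delta_t(H,G)=\gamma(-\log t)$ shows that $C\subset(H,G)''(0;d)$. Suppose that (i)--(iii) hold. Applying (ii) to $d$ gives $\mu=0$, and then $A^*y^*=0$. Since $V=(-\infty,0)$, conditions (i) and (iii) give $\langle y^*,y\rangle\geq z^*\geq0$ for all $y\in K$. As (B) fails, $y^*=0$, and hence $z^*=0$.
\end{proof}

Finally, the result for finitely many constraints, \cite[Corollary 3.6]{HKLT}, needs no additional hypothesis.

\begin{corollary}
Let $H=(h_1,\ldots,h_p)$, $G=(g_1,\ldots,g_k)$ and $Q=-\R^k_+$, and let all $f_j$, $g_i$, $h_l$ belong to $C^{1,1}(D)$. Let $d$ be a critical direction at a weak Pareto efficient solution $\hat x$. Then there are a nonzero $(\mu,\lambda,\beta)\in\R^m_+\times\R^k_+\times\R^p$ and elements $L_j\in\partial^2f_j(\hat x)(d)$, $M_i\in\partial^2g_i(\hat x)(d)$, $K_l\in\partial^2h_l(\hat x)(d)$ such that $\lambda_ig_i(\hat x)=0$ for all $i$ and
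\begin{gather*}
\sum_j\mu_jf_j'(\hat x)+\sum_i\lambda_ig_i'(\hat x)+\sum_l\beta_lh_l'(\hat x)=0,\\
\sum_j\mu_j\langle L_j,d\rangle+\sum_i\lambda_i\langle M_i,d\rangle+\sum_l\beta_l\langle K_l,d\rangle\geq0.
\end{gather*}
\end{corollary}

\begin{proof}
For $f\in C^{1,1}(D)$ we have $\partial^2(-f)(\hat x)(d)=-\partial^2f(\hat x)(d)$ by \cite[Proposition 2.3.1]{Clarke}. Lemma \ref{taylor}, applied to $f$ and $-f$, shows that $\Delta_tf$ stays bounded as $t\to0^+$ and that its cluster values lie in the interval $\{\langle L,d\rangle\mid L\in\partial^2f(\hat x)(d)\}$. Hence $(H,G)''(\hat x;d)$ contains a point $(y,z)$, and its coordinates have the form $y_l=\langle K_l,d\rangle$ and $z_i=\langle M_i,d\rangle$.

By Remark \ref{scope}(c), Theorem \ref{main} applies to $C=\{(y,z)\}$. Put $\beta:=y^*$ and $\lambda:=z^*$, and let $L_j$ attain the $j$th supremum in (iii). Criticality gives $G(\hat x)+tG'(\hat x)d\in Q$ for small $t>0$. Thus $V\supset-\inte\R^k_+$ and $\delta^*(z^*;V)\geq0$. The assertions now follow from (i)--(iii).
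\end{proof}

\end{document}
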